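\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\pay}{pay}
\DeclareMathOperator{\mat}{mat}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Cov}{Cov}

\title{Multistage Assignment Games with Random No-Shows:\\ A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stable outcome of an \emph{assignment game} consists of an optimal matching and a core allocation. When one player joins or leaves a game with $n$ players, restoring stability can require $\Omega(n)$ changes to either of them.

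We prove that a little noise in the set of players reduces this to about $\sqrt n$, in every bipartite graph. Fix any sequence of arrivals and departures, and then let each player independently fail to show up with probability $p$. In the unweighted game, every stable outcome can be repaired after each update with an expected total payoff change of $O(\sqrt{n/p})$ and an expected $O(\sqrt{n/p}\log^3 n)$ changes of partner. For integer weights up to $W$, the same bounds hold with an extra factor $W$.

For unweighted games and $1/n\le p\le 1/2$, the first bound is tight and the second is tight up to the logarithmic factor, even against algorithms that know the future. The second bound fails in non-bipartite graphs.

As a consequence, if the vertices of \emph{both} sides of a bipartite graph arrive in uniformly random order, then shortest augmenting paths maintain an exact maximum matching with $O(n^{3/2}\log^3 n)$ expected changes in total.
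\end{abstract}

\section{Introduction}

In the \emph{assignment game} of Shapley and Shubik~\cite{SS71}, the players are the vertices of a bipartite graph $G=(V,E)$. We call the two sides \emph{buyers} and \emph{sellers}. An edge $bs$ has a weight $w_{bs}>0$, the value that $b$ and $s$ create together, and the game is \emph{unweighted} if all weights are $1$. Let $\nu(G)$ be the maximum weight of a matching, and let $\opt(G)$ be the set of matchings of that weight. The \emph{core} consists of the divisions of $\nu(G)$ that no coalition can improve upon:
\[
\core(G)=\Bigl\{y\in\R^V_{\ge0}:\ y_b+y_s\ge w_{bs}\ \ \forall bs\in E,\ \ \sum_{v\in V}y_v=\nu(G)\Bigr\}.
\]
A \emph{stable outcome} is a pair $(M,y)\in\opt(G)\times\core(G)$. In the unweighted game, this is a maximum matching together with a minimum fractional vertex cover.

Sanit\`a and Verberk~\cite{SV25} recently considered unweighted assignment games in which the set of players changes, following related work on stable matchings~\cite{BEY23,FFH24}. They show how to compute core allocations that need the least modification, in a two-stage stochastic setting and in a multistage setting. Here we ask how large the modification has to be, for the payoffs as well as for the partners. For two games $G=(V,E)$ and $G'=(V',E')$, define
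\[
\pay(G,G')=\max_{y\in\core(G)}\ \min_{y'\in\core(G')}\sum_{v\in V\cap V'}|y_v-y'_v|,
\qquad
\mat(G,G')=\max_{M\in\opt(G)}\ \min_{M'\in\opt(G')}|M\sd M'|.
\]
These are the costs of repairing the \emph{worst} stable outcome of $G$. Upper bounds on them therefore hold however the current outcome was chosen.

In the worst case, both costs are linear in the number $n$ of players. In a nearly balanced complete bipartite graph, two arrivals can move the entire value from one side to the other. In a path that grows at both ends, two arrivals can change every partner.

Much better bounds are known if one gives up exactness or restricts the arrivals. A $(1-\varepsilon)$-approximate maximum cardinality matching can be maintained with $O(1/\varepsilon)$ amortized changes, and Kumabe and Yoshida~\cite{KY24} construct approximate core allocations that depend on the weights in a Lipschitz way. If all sellers are present from the start and only buyers arrive~\cite{GKKV95}, then shortest augmenting paths maintain a maximum matching with $O(n\log n)$ changes in random order~\cite{CDKL09}, and with $O(n\log^2n)$ changes in any order~\cite{BHR19}. These analyses rely on the market moving in one direction only. Beyond that setting, randomness need not help: Bernstein and Dudeja~\cite{BD20} show that $\Omega(n^2/\log n)$ changes can be necessary when the \emph{edges} of a bipartite graph arrive in random order.

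We show that randomness in the set of \emph{players} does help. An adversary fixes the graphs of all stages. Afterwards, each player independently becomes a \emph{no-show} with probability $p$, and is then missing from every stage. This is a form of smoothed analysis~\cite{ST04}; a different form for dynamic graphs, with random edge updates, is studied in~\cite{MP25}. No-shows were used by Swinkels~\cite{Swi01} and by Feldman et al.~\cite{FILRS16} to limit the effect of one bidder on prices, and Cole and Tao~\cite{CT16} use random supply for the same purpose. Those results concern auctions with many identical copies of each good, whereas our bipartite graph is arbitrary.

\paragraph{Our results.}
Let $W$ be the largest weight. In Section~\ref{sec:pay} we prove that, with no-shows, the arrival or departure of any fixed player has
\[
\E[\pay]\le W\sqrt{n/p}.
\]
The proof is short: the effect of one player on all others is bounded by the effect of all others on that player, which is the total influence of a monotone function.

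Our main result, in Section~\ref{sec:mat}, is the corresponding bound for the matching. For integer weights,
\[
\E[\mat]=O\bigl(W\sqrt{n/p}\,\log^3n\bigr).
\]
Partners do not depend monotonically on the set of players, so another argument is needed. We show that if a newcomer has only long augmenting paths, then deleting a tiny random fraction of the other side is likely to lower its marginal contribution. Such a deletion can hardly be distinguished from the no-shows already present, and so long paths are rare.

In Section~\ref{sec:multi} we deduce that the online rule which always moves to a nearest stable outcome achieves both bounds per changed player, up to constant factors. For $W=1$ and $1/n\le p\le1/2$, we prove that $\Omega(\sqrt{n/p})$ changes per arrival are necessary for both payoffs and partners, even offline. The cost of exact stability in unweighted games is therefore $\sqrt{n/p}$ per update, up to logarithmic factors. In non-bipartite graphs, the cost for the matching can still be $\Omega(n/\log n)$.

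Lastly, we let all players of an unweighted game arrive in random order, without no-shows. The worst-case expected total change in payoffs is $\Theta(n^{3/2})$. For the matching we obtain $O(n^{3/2}\log^3n)$; we know of no earlier subquadratic bound in this model. Here our lower bound is only $\Omega(n^{5/4}/\sqrt{\log n})$, and we leave this gap open.

\subsection{Preliminaries}

Until Section~\ref{sec:multi}, we fix a bipartite graph $G=(V,E)$ with $n\ge2$ players and weights at most $W$, a player $u\in V$, and $p\in(0,1)$. By symmetry, we assume that $u$ is a buyer. We identify a set of players with the subgraph that it induces, and write $U+v$ and $U-v$ for adding and removing a player. The \emph{marginal contribution} of $u$ to a set $U\subseteq V-u$ is
\[
m(U)=\nu(U+u)-\nu(U)\in[0,W].
\]
A \emph{cover} is a vector $y\ge0$ with $y_b+y_s\ge w_{bs}$ for every edge $bs$. An edge is \emph{tight} if equality holds, and $y(U)=\sum_{v\in U}y_v$. We use the following classical facts; see~\cite{Sch03} for \ref{f:dual}, \ref{f:md} and \ref{f:matroid}.

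\begin{enumerate}[label=(F\arabic*)]
\item\label{f:dual} The core is the set of covers of minimum total value. A cover and a matching are both optimal if and only if the matching uses only tight edges and matches every player with a positive payoff.
\item\label{f:ext} Every $y\in\core(U)$ satisfies $y_v\le\nu(U)-\nu(U-v)$ for all $v\in U$. One core element, the \emph{buyer-optimal} one, attains equality for all buyers. The \emph{seller-optimal} one does so for all sellers~\cite{Leo83}.
\item\label{f:mono} The value $m(U)$ does not increase when a buyer is added to $U$, and does not decrease when a seller is added~\cite{Sha62}.
\item\label{f:md} (Mendelsohn--Dulmage.) If one matching of a bipartite graph matches a given set of buyers and another matches a given set of sellers, then some matching matches both sets.
\item\label{f:matroid} Let $P$ be a set of buyers that can be matched in a bipartite graph. The sets $I$ of sellers such that $P$ can be matched without using $I$ are the independent sets of a matroid, the dual of a transversal matroid.
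\end{enumerate}

For a matroid with rank function $r$, we write $r(X\mid B)=r(X\cup B)-r(B)$ and $\spn(B)=\{x:r(B+x)=r(B)\}$.

\section{Payoffs}\label{sec:pay}

In this section the weights may be arbitrary real numbers in $(0,W]$.

\begin{theorem}\label{thm:pay}
Let $U$ contain each player of $V-u$ independently with probability $1-p$. Then $\E[\pay(U,U+u)]$ and $\E[\pay(U+u,U)]$ are both at most $W\sqrt{n/p}$.
\end{theorem}

We first bound the repair cost by the sensitivity of the single number $m(U)$. The repair is the usual lattice operation for comparing two markets~\cite{DG85}.

\begin{lemma}\label{lem:repair}
For every $U\subseteq V-u$,
\[
\pay(U,U+u)\le2\sum_{\text{buyers }b\in U}\bigl(m(U-b)-m(U)\bigr),\qquad
\pay(U+u,U)\le2\sum_{\text{sellers }s\in U}\bigl(m(U)-m(U-s)\bigr).
\]
\end{lemma}
\begin{proof}
All summands are nonnegative by \ref{f:mono}. Let $y\in\core(U)$ and $y'\in\core(U+u)$. Define $z'$ on $U+u$ by $z'_u=y'_u$, by $z'_b=\min\{y_b,y'_b\}$ for the other buyers, and by $z'_s=\max\{y_s,y'_s\}$ for sellers. Define $z$ on $U$ by $z_b=\max\{y_b,y'_b\}$ and $z_s=\min\{y_s,y'_s\}$. Both vectors are covers, and their totals add up to $\nu(U)+\nu(U+u)$. By \ref{f:dual}, $z\in\core(U)$ and $z'\in\core(U+u)$.

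For the first inequality, let $y$ be given, take $y'$ buyer-optimal, and move from $y$ to $z'$. Buyers only lose and sellers only gain. As $z'_u=m(U)$, we have $z'(U)=y(U)$, so the total gain equals the total loss. The loss of a buyer $b$ is the positive part of $y_b-y'_b$, and \ref{f:ext} gives
\[
y_b-y'_b\le\bigl(\nu(U)-\nu(U-b)\bigr)-\bigl(\nu(U+u)-\nu(U+u-b)\bigr)=m(U-b)-m(U).
\]

For the second inequality, let $y'$ be given, take $y$ seller-optimal, and move from $y'$ to $z$. Now sellers only lose and buyers only gain. As $z(U)-y'(U)=y'_u-m(U)\le0$, the total gain is at most the total loss. For a seller $s$, \ref{f:ext} gives $y'_s-y_s\le m(U)-m(U-s)$ in the same way.
\end{proof}

The next lemma is the standard computation behind the $\sqrt n$ bound on the total influence of a monotone function~\cite{OD14}. Its second part is needed in Section~\ref{sec:mat}.

\begin{lemma}\label{lem:infl}
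Let $f$ map the subsets of a set of at most $n$ elements to $[0,W]$, and let $X$ contain each element independently with probability $1-p$.
\begin{enumerate}[(a)]
\item $\bigl|\E\sum_{v\in X}(f(X)-f(X-v))\bigr|\le\frac W2\sqrt{n/p}$.
\item If $X'$ is obtained by deleting each element of $X$ independently with probability $\delta$, then $|\E f(X)-\E f(X')|\le\delta W\sqrt{n/p}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X_x$ contain each element independently with probability $x\in(0,1-p]$, and let $F(x)=\E f(X_x)$. Then
\[
F'(x)=\sum_v\E\bigl[f(X_x+v)-f(X_x-v)\bigr]=\frac{\Cov(f(X_x),|X_x|)}{x(1-x)}.
\]
The two variances are at most $W^2/4$ and $nx(1-x)$. Since $1-x\ge p$, the Cauchy--Schwarz inequality gives $|F'(x)|\le\frac W2\sqrt{n/(px)}$. The expectation in (a) equals $xF'(x)$ at $x=1-p$, which proves (a). For (b), integrate from $(1-\delta)(1-p)$ to $1-p$ and use $1-\sqrt{1-\delta}\le\delta$.
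\end{proof}

To obtain Theorem~\ref{thm:pay}, condition on one side of $U$, apply Lemma~\ref{lem:infl}(a) to $m$ as a function of the other side, and use Lemma~\ref{lem:repair}.

\section{Partners}\label{sec:mat}

We now assume that the weights lie in $\{1,\dots,W\}$, and set $q=\lceil\log_2n\rceil+1$.

\begin{theorem}\label{thm:mat}
Let the weights lie in $\{1,\dots,W\}$, and let $U$ contain each player of $V-u$ independently with probability $1-p$. Then $\E[\mat(U,U+u)]$ and $\E[\mat(U+u,U)]$ are both at most $9q^3W\sqrt{n/p}$.
\end{theorem}

Some dependence on $W$ is necessary. If buyer $i$ and seller $j$ create the value $ij$, then the unique optimal matching pairs the two sides in decreasing order, and a new highest buyer changes all pairs.

The proof has three steps. We begin with a sampling lemma for matroids. We then apply it to the layers of a breadth-first search from $u$, and conclude that a long augmenting path is destroyed by a sparse random deletion of sellers. Last, Lemma~\ref{lem:infl}(b) shows that this cannot happen often. The idea that long augmenting paths occur only in nearly saturated parts of a graph is central to Bernstein, Holm and Rotenberg~\cite{BHR19}, who express it through balanced fractional flows. Each round in the proof of the next lemma uses the sampling argument of Karger, Klein and Tarjan~\cite{KKT95,Kar98}, in the backwards form of Chan~\cite{Cha98}.

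\begin{lemma}\label{lem:sample}
Let $h\ge2$ be an integer. In a matroid with at most $n$ elements, let $\Lambda_0,\dots,\Lambda_{qh}$ be disjoint sets with $\Lambda_i\subseteq\spn(\Lambda_j)$ for all $i\le j$. Let $A$ contain each element independently with probability
\[
\delta_h=1-(1-2/h)^q\le 2q/h.
\]
Then $\Lambda_0\subseteq\spn(A)$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Write $A=A_1\cup\dots\cup A_q$, where the $A_t$ are independent samples of rate $2/h$. Let $B_t=A_1\cup\dots\cup A_t$ and
\[
\rho_t=\E\, r(\Lambda_{(q-t)h}\mid B_t).
\]
We have $\rho_0\le n$, and we will show that $\rho_t\le\rho_{t-1}/2$. Then $\E\,r(\Lambda_0\mid A)=\rho_q\le1/2$, and the lemma follows from Markov's inequality.

Fix $t\ge1$ and condition on $B_{t-1}$. Let $j=(q-t)h$ and $X=\Lambda_{j+1}\cup\dots\cup\Lambda_{j+h}$, and define
\[
Y=\bigl\{x\in X:\ x\notin\spn\bigl(B_{t-1}\cup(A_t-x)\bigr)\bigr\}.
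\]
No element of $Y\cap A_t$ is spanned by $B_{t-1}$ and the other elements of $Y\cap A_t$. Since $\Lambda_{j+h}$ spans $X$, it follows that
\[
|Y\cap A_t|\le r(X\mid B_{t-1})=r(\Lambda_{j+h}\mid B_{t-1}).
\]
The events $x\in Y$ and $x\in A_t$ are independent for every $x$. Hence
\[
\E|Y|=\tfrac h2\,\E|Y\cap A_t|\le\tfrac h2\,r(\Lambda_{j+h}\mid B_{t-1}).
\]
On the other hand, $Y$ contains $X\setminus\spn(B_t)$. Each of the $h$ disjoint sets $\Lambda_i$ that make up $X$ has at least $r(\Lambda_i\mid B_t)\ge r(\Lambda_j\mid B_t)$ elements outside $\spn(B_t)$. So $|Y|\ge h\,r(\Lambda_j\mid B_t)$. Combining the two bounds and averaging over $B_{t-1}$ gives $\rho_t\le\rho_{t-1}/2$.
\end{proof}

In the next two lemmas the set $U\subseteq V-u$ is fixed, and $h\ge2$ is an integer.

\begin{lemma}\label{lem:block}
Suppose that $\mat(U,U+u)>2qh$. Let $A$ contain each seller of $U$ independently with probability $\delta_h$. Then $m(U\setminus A)\le m(U)-1$ with probability at least $1/2$.
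\end{lemma}
\begin{proof}
Choose $M\in\opt(U)$ that differs in more than $2qh$ edges from every matching in $\opt(U+u)$. In particular $M\notin\opt(U+u)$, so $m(U)>0$. Let $y$ be the seller-optimal element of $\core(U)$. By \ref{f:ext},
\[
m(U)=\max_s\bigl(w_{us}+\nu(U-s)\bigr)-\nu(U)=\max_s\,(w_{us}-y_s),
\]
where $s$ ranges over the neighbors of $u$ in $U$. Thus setting $y_u=m(U)$ extends $y$ to a cover of $U+u$. Tight edges are taken with respect to this cover.

Let $P$ be the set of buyers $b\in U$ with $y_b>0$. By \ref{f:dual}, $M$ matches all of them through tight edges. Let $M_P$ consist of these edges, and call a seller of $U$ an \emph{exit} if $M_P$ does not match it. Form a directed graph on the sellers of $U$, with an arc from $s$ to $s'\ne s$ if $bs\in M_P$ and $bs'$ is a tight edge for some $b$. Let $\Lambda_0$ be the set of sellers joined to $u$ by a tight edge, and let $\Lambda_i$ be the set of sellers at directed distance exactly $i$ from $\Lambda_0$.

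\begin{claim}\label{cl:exit}
If $i<qh$, then $\Lambda_i$ contains no exit.
\end{claim}
\begin{proof}
Suppose that $s_0,\dots,s_i$ is a shortest path from $\Lambda_0$ to an exit $s_i$. Match $u$ to $s_0$, move the partner of $s_j$ to $s_{j+1}$ for each $j<i$, and leave the partner of $s_i$ in $M$, if there is one, unmatched. That buyer has payoff zero. The new matching uses only tight edges and matches every player with a positive payoff, so it lies in $\opt(U+u)$ by \ref{f:dual}. It differs from $M$ in at most $2i+2\le2qh$ edges, a contradiction.
\end{proof}

Call a set $I$ of sellers of $U$ \emph{independent} if $P$ can be matched through tight edges without using $I$. This defines a matroid by \ref{f:matroid}.

\begin{claim}\label{cl:span}
If $i\le j\le qh$, then $\Lambda_i\subseteq\spn(\Lambda_j)$.
\end{claim}
\begin{proof}
It suffices to show that for every independent $I\subseteq\Lambda_0\cup\dots\cup\Lambda_j$, the layer $\Lambda_j$ contains an independent set of size $|I|$. Let $M'$ be a matching of $|P|$ tight edges that matches $P$ and avoids $I$. From each seller of $I$, follow edges of $M_P$ and $M'$ alternately for as long as possible. Both matchings match exactly the buyers in $P$, so we get $|I|$ disjoint paths, possibly of length zero, that end at exits.

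The sellers on each path form a directed path. Along an arc, the distance from $\Lambda_0$ grows by at most one. By Claim~\ref{cl:exit}, each path therefore meets $\Lambda_j$. On each path, replace the edges of $M'$ by those of $M_P$ up to the first seller in $\Lambda_j$. The resulting matching matches $P$ through tight edges and avoids these $|I|$ sellers of $\Lambda_j$.
\end{proof}

\begin{claim}\label{cl:drop}
If $\Lambda_0\subseteq\spn(A)$, then $m(U\setminus A)\le m(U)-1$.
\end{claim}
\begin{proof}
Let $I$ be a maximal independent subset of $A$, and let $U'=U\setminus I$. Among the tight edges in $U'$, there is a matching that matches $P$. The edges of $M$ that avoid $I$ match all sellers of $U'$ with a positive payoff. By \ref{f:md}, one matching of tight edges does both, so $\nu(U')=y(U')$ by \ref{f:dual}.

As $y$ is a cover, $\nu(U'+u)\le y(U')+y_u$. Suppose that equality holds. Then by \ref{f:dual}, some matching of tight edges in $U'+u$ matches $P+u$. The partner $s$ of $u$ lies in $\Lambda_0\setminus I$, and $I+s$ is independent. This contradicts $s\in\spn(A)=\spn(I)$. Hence $m(U')<y_u=m(U)$. The weights are integers, so $m(U')\le m(U)-1$. Finally, $m(U\setminus A)\le m(U')$ by \ref{f:mono}.
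\end{proof}

By Claim~\ref{cl:span} and Lemma~\ref{lem:sample}, the hypothesis of Claim~\ref{cl:drop} holds with probability at least $1/2$.
\end{proof}

The departure of $u$ can be viewed as the arrival of its former partner. That partner depends on $U$ and on the current matching, so we translate the conclusion back into a statement about $u$.

\begin{lemma}\label{lem:depart}
Suppose that $\mat(U+u,U)>2qh+1$. Let $A$ contain each buyer of $U$ independently with probability $\delta_h$. Then $m(U\setminus A)\ge m(U)+1$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Choose $M\in\opt(U+u)$ that differs in more than $2qh+1$ edges from every matching in $\opt(U)$. Then $M$ contains an edge $us$, since otherwise $M\in\opt(U)$. The matching $M-us$ is optimal for $U-s$, and it shows that $\mat(U-s,U)>2qh$. Apply Lemma~\ref{lem:block} to the newcomer $s$, with the two sides exchanged. With probability at least $1/2$, the set $U'=U\setminus A$ satisfies
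\[
\nu(U')-\nu(U'-s)\le\nu(U)-\nu(U-s)-1.
\]
In that case,
\[
m(U')\ge w_{us}+\nu(U'-s)-\nu(U')\ge w_{us}+\nu(U-s)-\nu(U)+1=m(U)+1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mat}]
Let $D$ be $\mat(U,U+u)$ or $\mat(U+u,U)$. For $h\ge2$, let $A$ be the random set of Lemma~\ref{lem:block} or Lemma~\ref{lem:depart}, respectively. By \ref{f:mono}, the difference $m(U)-m(U\setminus A)$ is always nonnegative in the first case and always nonpositive in the second. Hence the two lemmas give
\[
\P(D>2qh+1)\le2\,\bigl|\E\,m(U)-\E\,m(U\setminus A)\bigr|\le2\delta_hW\sqrt{n/p}\le\frac{4qW}{h}\sqrt{n/p}.
\]
The second inequality is Lemma~\ref{lem:infl}(b), applied after conditioning on the side from which nothing is deleted. For $h=1$ the final bound exceeds $1$, so it holds as well. Since $D\le n$, $\sum_{h=1}^n1/h\le q$ and $q\ge2$, we conclude that
\[
\E D\le1+2q\sum_{h=0}^{n}\P(D>2qh+1)\le1+2q+8q^3W\sqrt{n/p}\le9q^3W\sqrt{n/p}.\qedhere
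\]
\end{proof}

\section{Multistage Setting}\label{sec:multi}

Let $G_1,\dots,G_k$ be weighted bipartite graphs, each with at most $n$ players. Let $C_i$ be a set of players such that $G_i$ and $G_{i+1}$ coincide after deleting $C_i$. Thus $C_i$ contains the players who arrive or leave, and an endpoint of every edge that changes. Each player is a no-show independently with probability $p\in(0,1)$, and $H_i$ is the graph $G_i$ without the no-shows.

The \emph{nearest-outcome rule} starts from any stable outcome of $H_1$. When it sees $H_{i+1}$, it moves to a nearest matching in $\opt(H_{i+1})$ and a nearest allocation in $\core(H_{i+1})$. Both can be found in polynomial time by linear programming. For a single arrival in an unweighted game, the rule augments along a shortest augmenting path, if there is one.

\begin{theorem}\label{thm:multi}
Suppose that $G_1,\dots,G_k$ are fixed before the no-shows are drawn, and have weights at most $W$. Between stages $i$ and $i+1$, the nearest-outcome rule changes the payoffs of the remaining players by at most $3|C_i|W\sqrt{n/p}$ in total, in expectation. If the weights are integers, it changes at most $18q^3|C_i|W\sqrt{n/p}$ edges in expectation.
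\end{theorem}
\begin{proof}
The two costs are at most $\pay(H_i,H_{i+1})$ and $\mat(H_i,H_{i+1})$. Pass from $G_i$ to $G_{i+1}$ by removing the players of $C_i$ one at a time, and then inserting those that belong to $G_{i+1}$. This takes at most $2|C_i|$ steps. If the player of a step is a no-show, the step changes nothing. Otherwise Theorems~\ref{thm:pay} and~\ref{thm:mat} apply to it.

These theorems bound the cost of repairing the worst outcome, so we can perform the repairs in succession and use the triangle inequality. This accounts for all edges, and for the payoffs of all players outside $C_i$. Core payoffs lie in $[0,W]$, so the players in $C_i$ add at most $|C_i|W$.
\end{proof}

By conditioning, the graphs may also be random, provided that they are independent of the no-shows. In particular, consider the two-stage problem of~\cite{SV25} with dissatisfaction rates at most $1$, and apply the same no-shows to both stages. Its expected optimal value is then at most $3\sqrt{n/p}$ times the expected number of changed players. Independence cannot be dropped: an adversary who observes the no-shows can replace them, and so build any instance.

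\subsection{Lower Bounds}

We now let the players of one graph arrive one at a time. The lower bounds hold \emph{offline}, that is, for outcomes chosen with full knowledge of the graph, the order and the no-shows.

\begin{theorem}\label{thm:lower}
For all sufficiently large $n$ and all $1/n\le p\le1/2$, there is an unweighted bipartite graph with at most $n$ players, and an arrival order, with the following property. For any offline choice of stable outcomes, the expected total change in payoffs and the expected total number of changed edges are both $\Omega(n\sqrt{n/p})$.
\end{theorem}

For the matching we thicken a path so that it survives the noise, an idea also used in~\cite{BD20}. A \emph{ladder} has layers $1,\dots,L$, each containing buyers and sellers. A buyer and a seller are adjacent if their layers are equal or consecutive. Let $e_i$ be the number of buyers minus the number of sellers in layers $1,\dots,i$.

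For a matching $M$ and $i<L$, consider the edges of $M$ between layers $i$ and $i+1$. Let $\varphi_i(M)$ be the number of them with their buyer in layer $i$, minus the number with their seller in layer $i$. Then $|\varphi_i(M)-e_i|$ is at most the number of unmatched players in the ladder. Moreover, any two matchings satisfy
\begin{equation}\label{eq:flow}
|M\sd M'|\ge\sum_{i<L}|\varphi_i(M)-\varphi_i(M')|.
\end{equation}

\begin{lemma}\label{lem:ladder}
If every layer has at least $2\max_i|e_i|$ players on each side, then some matching matches all players in layers $1,\dots,L-1$.
\end{lemma}
\begin{proof}
For each $i<L$, choose $|e_i|$ edges between layers $i$ and $i+1$ so that $\varphi_i=e_i$. The layers are large enough for all these edges to be disjoint. With $e_0=0$, the players left in a layer $i<L$ have a buyer excess of $(e_i-e_{i-1})-e_i+e_{i-1}=0$. So they can be matched inside the layer.
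\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $g=\lceil4\sqrt{pn}\rceil\le5\sqrt{pn}$. The graph has two components with at most $n/2$ players each, and they arrive one after the other. In any fixed set of players, the buyer excess among those who show up has variance at most $pn\le g^2/16$.

\emph{Payoffs.} The first component is complete bipartite. It starts with $N=\lfloor n/8\rfloor$ players on each side. Then $\lfloor n/(16g)\rfloor$ batches arrive: first $2g$ buyers, and then alternately $4g$ sellers and $4g$ buyers. After each batch the expected buyer excess is $\pm2g(1-p)$, with alternating signs. By Chebyshev's inequality, the actual excess is nonzero and has the same sign with probability at least $15/16$.

If one side is strictly larger, the only core element pays $0$ to its players and $1$ to all others. So with probability at least $7/8$, a batch other than the first changes by $1$ the payoff of every initial player who showed up. Its expected cost is at least $2N(1-p)-2N/8\ge3N/4$. The total is $\Omega(n^2/g)=\Omega(n\sqrt{n/p})$.

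\emph{Partners.} The second component is a ladder with $L=\lfloor n/(8a)\rfloor$ layers, where $a=72g$. It starts with $a$ buyers and $a$ sellers in every layer. Then $\lfloor n/(128g)\rfloor$ batches arrive. The first adds $8g$ buyers to layer $1$ and $8g$ sellers to layer $L$. The second adds $16g$ sellers to layer $1$ and $16g$ buyers to layer $L$, the third does the opposite of the second, and so on.

Fix the end of a batch, and count only players who showed up. We have $\E e_L=0$, and $\E e_i=\pm8g(1-p)$ for $i<L$, where the sign is positive after odd batches. By Kolmogorov's maximal inequality, $\max_i|e_i-\E e_i|\le g$ with probability at least $15/16$. By Chebyshev's inequality, the probability that some layer has fewer than $a/4=18g$ players on some side is at most $2L\cdot16p/a\le4pn/a^2\le1/16$.

So with probability at least $7/8$, both estimates hold, $\max_i|e_i|\le9g$, and Lemma~\ref{lem:ladder} applies. Layer $L$ is complete bipartite, so a maximum matching $M$ then leaves exactly $|e_L|\le g$ players of the ladder unmatched. For all $i<L$, it follows that $\varphi_i(M)\ge2g$ after an odd batch and $\varphi_i(M)\le-2g$ after an even one. By~\eqref{eq:flow}, with probability at least $3/4$, a batch other than the first changes at least $4g(L-1)=\Omega(n)$ edges. The total is again $\Omega(n^2/g)$.
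\end{proof}

The ladder has width about $\sqrt{pn}$ so that it can carry the random imbalance between buyers and sellers. Without a bipartition there is only a parity to carry, and a much thinner construction works.

\begin{theorem}\label{thm:nonbip}
For all sufficiently large $n$ and all $p\le1/2$, there is a non-bipartite graph with at most $n$ vertices, and an arrival order, for which any offline choice of maximum matchings changes $\Omega(n^2/\log n)$ edges in expectation.
\end{theorem}
\begin{proof}
Start with $L=\lfloor n/(2a)\rfloor$ layers of $a=\lceil2\log_2n\rceil$ vertices, where any two vertices in equal or consecutive layers are adjacent. Then $\lfloor n/2\rfloor$ vertices arrive, alternately in layers $1$ and $L$. With probability at least $1-1/n$, some initial vertex of every layer shows up. From then on the graph has a Hamiltonian path, and hence a perfect matching whenever its number of vertices is even.

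Split the later arrivals into consecutive triples. With probability at least $1/8$, all vertices of a triple show up. Then two consecutive ones take the number of vertices from even to even. For every $i<L$, this pair changes the parity of the number of vertices in layers $1,\dots,i$, and therefore the parity of the number of matching edges between layers $i$ and $i+1$. So each triple costs $\Omega(L)$ in expectation.
\end{proof}

\subsection{Random Order}

Here there are no no-shows, and the players arrive in uniformly random order. The players who have not yet arrived provide the noise.

\begin{theorem}\label{thm:order}
Let the $n$ players of an unweighted bipartite graph arrive in uniformly random order. In expectation, the nearest-outcome rule changes the payoffs by at most $2n^{3/2}$ in total, and changes at most $18q^3n^{3/2}$ edges.

Conversely, for infinitely many $n$ there are such graphs on which every offline choice of stable outcomes has expected total payoff change $\Omega(n^{3/2})$. For infinitely many $n$ there are also such graphs on which every offline choice changes $\Omega(n^{5/4}/\sqrt{\log n})$ edges in expectation.
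\end{theorem}
\begin{proof}
Give the players independent uniform arrival times in $[0,1]$. If $u$ arrives at time $t$, then every other player is present independently with probability $t$. The upper bounds follow from Theorems~\ref{thm:pay} and~\ref{thm:mat} with $p=1-t$, since $\int_0^1(1-t)^{-1/2}\,dt=2$.

\emph{Payoffs.} Take the complete bipartite graph with $n/2$ players on each side. For even $j\in[n/4,3n/4]$, the two sides have equal size after $j$ arrivals with probability $\Omega(1/\sqrt n)$, by Stirling's formula. Given this, arrivals $j$ and $j+1$ are on the same side with probability $1/2$. The larger side then switches between steps $j-1$ and $j+1$, which costs at least $j-1$. Summing over $j$ gives $\Omega(n^{3/2})$.

\emph{Partners.} Let $L$ be large and even, let $a=\lceil cL\ln L\rceil$ for a sufficiently large constant $c$, and let $K=288La$. Take $K$ ladders with $L$ layers, and with $a$ buyers and $a$ sellers in each layer. Join every buyer in a last layer to every seller in a last layer. Then $n=2KLa$, $K=12\sqrt n$ and $L=\Theta(n^{1/4}/\sqrt{\log n})$.

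Fix a time $t\in[1/2,1]$. By Hoeffding's inequality, a given excess $e_i$ of a given ladder exceeds $a/8$ in absolute value with probability at most $2e^{-a/(64L)}$. A given side of a given layer has fewer than $a/4$ players with probability at most $e^{-a/8}$. So with probability $1-o(1)$, Lemma~\ref{lem:ladder} applies to all ladders. The last layers together form a complete bipartite graph, so the number of unmatched players in a maximum matching is then the absolute difference between the sizes of the two sides. This difference has expectation at most $\sqrt n/2$. Hence the expected number of ladders with an unmatched player at time $t$ is at most $K/24+o(K)$.

Divide $[1/2,1]$ into $La$ intervals of length $1/(2La)$, and fix one of them. With probability at least $1/(2e)$, a given ladder receives exactly one player during the interval, and this player lies in one of its first $L/2$ layers. Suppose also that the ladder has no unmatched player at either end of the interval. Then $\varphi_i=e_i$ at both ends, so $\varphi_i$ changes for all $L/2\le i<L$. By~\eqref{eq:flow}, the expected number of edges changed during the interval is at least
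\[
\frac L2\Bigl(\frac K{2e}-\frac K{12}-o(K)\Bigr)=\Omega(LK).
\]
Summing over the $La$ intervals gives $\Omega(nL)=\Omega(n^{5/4}/\sqrt{\log n})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BEY23} E.~Bampis, B.~Escoffier, and P.~Youssef. Online 2-stage stable matching. \emph{Discrete Applied Mathematics}, 341, 2023.

\bibitem{BD20} A.~Bernstein and A.~Dudeja. Online matching with recourse: Random edge arrivals. In \emph{FSTTCS}, 2020.

\bibitem{BHR19} A.~Bernstein, J.~Holm, and E.~Rotenberg. Online bipartite matching with amortized $O(\log^2n)$ replacements. \emph{Journal of the ACM}, 66(5), 2019.

\bibitem{Cha98} T.~M. Chan. Backwards analysis of the Karger--Klein--Tarjan algorithm for minimum spanning trees. \emph{Information Processing Letters}, 67(6), 1998.

\bibitem{CDKL09} K.~Chaudhuri, C.~Daskalakis, R.~D. Kleinberg, and H.~Lin. Online bipartite perfect matching with augmentations. In \emph{INFOCOM}, 2009.

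\bibitem{CT16} R.~Cole and Y.~Tao. Large market games with near optimal efficiency. In \emph{EC}, 2016. arXiv:1508.07370.

\bibitem{DG85} G.~Demange and D.~Gale. The strategy structure of two-sided matching markets. \emph{Econometrica}, 53(4), 1985.

\bibitem{FFH24} Y.~Faenza, A.~Foussoul, and C.~He. Two-stage stochastic stable matching. In \emph{IPCO}, 2024.

\bibitem{FILRS16} M.~Feldman, N.~Immorlica, B.~Lucier, T.~Roughgarden, and V.~Syrgkanis. The price of anarchy in large games. In \emph{STOC}, 2016. arXiv:1503.04755.

\bibitem{GKKV95} E.~F. Grove, M.-Y. Kao, P.~Krishnan, and J.~S. Vitter. Online perfect matching and mobile computing. In \emph{WADS}, 1995.

\bibitem{Kar98} D.~R. Karger. Random sampling and greedy sparsification for matroid optimization problems. \emph{Mathematical Programming}, 82, 1998.

\bibitem{KKT95} D.~R. Karger, P.~N. Klein, and R.~E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. \emph{Journal of the ACM}, 42(2), 1995.

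\bibitem{KY24} S.~Kumabe and Y.~Yoshida. Lipschitz continuous allocations for optimization games. In \emph{ICALP}, 2024.

\bibitem{Leo83} H.~B. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. \emph{Journal of Political Economy}, 91(3), 1983.

\bibitem{MP25} U.~Meir and A.~Paz. Smoothed analysis of dynamic graph algorithms. arXiv preprint, 2025.

\bibitem{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{SV25} L.~Sanit\`a and L.~Verberk. Two-stage stochastic assignment games. arXiv preprint, June 2025.

\bibitem{Sch03} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{Sha62} L.~S. Shapley. Complements and substitutes in the optimal assignment problem. \emph{Naval Research Logistics Quarterly}, 9(1), 1962.

\bibitem{SS71} L.~S. Shapley and M.~Shubik. The assignment game I: The core. \emph{International Journal of Game Theory}, 1, 1971.

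\bibitem{ST04} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51(3), 2004.

\bibitem{Swi01} J.~M. Swinkels. Efficiency of large private value auctions. \emph{Econometrica}, 69(1), 2001.

\end{thebibliography}
\end{document}
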